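# Realizing interlaced poles, zeros and spectral zeros in symmetric MIMO systems: exact tests up to three ports, NP-hardness from four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Belur proved that when the poles and zeros of a strictly passive, state-space symmetric MIMO system interlace strictly, each pole–zero pair encloses one spectral zero. This paper asks how far their theorem can be strengthened towards a converse: which strictly interlaced triples of poles, zeros and spectral zeros belong to such a system with at most $m$ ports?

For every $m$, we show that realizability is equivalent to the existence of a real-rooted plane curve with prescribed intersections and signs. For two ports this gives an explicit polynomial-time test. For three ports it gives a convex feasibility problem with infinitely many linear constraints. For every fixed $m\ge4$, and also with no bound on $m$, we prove that realizability of rational data written in binary is NP-hard. This holds even under the pole-separation hypothesis of Kumar and Belur. Unless NP = coNP, no family of efficiently checkable inequalities, even an exponentially large one, completes their theorem to a characterization for four or more ports.

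**Index terms.** Spectral zeros, zeros interlacing poles, symmetric state-space realization, inverse eigenvalue problems, NP-hardness.

## 1. Introduction

A strictly passive system with a symmetric state-space realization, such as an RC multiport, has three real spectra: its poles, its zeros and its spectral zeros. The spectral zeros are the exponents of energy-optimal charging and discharging.

With one port, the poles and zeros determine the spectral zeros. With several ports they do not, so one can try to assign all three. The interlacing theorem of Kumar and Belur [1] is a necessary condition for such an assignment. We study what must be added to make it sufficient.

### 1.1 Background and related work

Scalar symmetric systems and their pole–zero interlacing are classical [2]. The closest work is [1], which proves MIMO pole–zero interlacing when the minimum pole gap exceeds $\lambda_{\max}(BD^{-1}B^T)$. It also expresses the three spectra through the eigenvalues of $P$, $Q$ and $PQ$, where $0<P\le Q$ and $Q-P$ has rank at most the number of ports.

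Without the constraints on $Q-P$, prescribing these spectra is the multiplicative Horn problem. Its solution is a determinant identity together with a list of product inequalities [3]–[5]. Each inequality has a short description and is easy to check. One might hope for a similar list here, and our lower bound rules this out unless NP = coNP.

Several of our tools come from earlier work.

- Speyer [6] and Cao and Woerdeman [7] relate Horn's problem to real plane curves through the Helton–Vinnikov theorem [8].
- We need a different determinantal representation. We build it by adapting Hanselka's method of scaled trace forms [9], together with a theorem of Witt on signs of functions [10].
- In the hardness proof, the second-order shifts of the spectral zeros have the form of classical Gaudin Hamiltonians. Clustering the poles along a tree is a known way to degenerate these Hamiltonians [11].

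Hardness is known for inverse eigenvalue and realization problems with entrywise nonnegativity constraints [12], [13]. Our problem has no entrywise constraints. We know of no earlier characterization or hardness result for it.

### 1.2 Contributions of the paper

All results concern real symmetric realizations and strictly interlaced data.

- Theorem 3.2 characterizes realizability with at most $m$ ports by a plane curve.
- Theorem 4.1 gives an explicit test for two ports, which takes polynomial time on rational data.
- Theorem 4.2 reduces three ports to a semi-infinite linear feasibility problem.
- Theorem 5.4 proves NP-hardness, for binary input, with four or more ports. Its yes-instances are realized with four ports, and its no-instances cannot be realized with any number of ports.

### 1.3 Organization of the paper

Section 2 sets up the problem and Section 3 proves the curve criterion. Section 4 treats two and three ports. Section 5, which is independent of Sections 3 and 4, proves the lower bound. Section 6 gives an example and Section 7 concludes.

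## 2. Preliminaries

### 2.1 Symmetric systems and realizable triples

A realization is *symmetric* if $A=A^T$, $D=D^T$ and $C=\pm B^T$. Inverting a strictly passive system of this kind exchanges the two signs, exchanges poles with zeros, and preserves the spectral zeros [1]. We therefore take $C=B^T$.

After an orthogonal change of state and a congruence at the ports, the transfer matrix is
$$G(s)=I+B^T(sI+P)^{-1}B,\qquad P=\operatorname{diag}(p_1,\dots,p_n)>0.$$
Every such $G$ is strictly passive. Put $Q=P+BB^T$. The poles are $-p_i$. The zeros are $-z_i$, where the $z_i$ are the eigenvalues of $Q$. The spectral zeros, which solve $\det(G(s)+G(-s)^T)=0$, are $\pm\mu_i$, where the $\mu_i^2$ are the eigenvalues of $PQ$ [1]. We work with the positive numbers $p_i,z_i,\mu_i$.

**Definition 2.1.** A triple $(p,z,\mu)$ is *interlaced* if
$$0<p_1<\mu_1<z_1<p_2<\dots<p_n<\mu_n<z_n .$$
It is *realizable with $m$ ports* if it arises as above from some $B\in\mathbb R^{n\times m}$.

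We do not require $B$ to have full column rank, so this means at most $m$ ports. Any realization of an interlaced triple is minimal, since a zero row of $B$ would make some $p_i$ an eigenvalue of $Q$. Taking determinants gives the necessary condition
$$\prod_i\mu_i^2=\prod_i p_iz_i. \tag{1}$$

### 2.2 The polynomial of a realization

Let $b_i^T$ be the rows of $B$, and define
$$F_B(x,y)=\det\big(P^2-xI+(P+yI)BB^T\big). \tag{2}$$
This polynomial has total degree $n$. By Sylvester's determinant identity,
$$F_B(x,y)=\prod_i(p_i^2-x)\cdot\det\big(E(x)+yH(x)\big), \tag{3}$$
where
$$E(x)=I+\sum_i\frac{p_i\,b_ib_i^T}{p_i^2-x},\qquad H(x)=\sum_i\frac{b_ib_i^T}{p_i^2-x}.$$
Hence $\deg_yF_B\le m$. Note also that $G(s)=E(s^2)-sH(s^2)$.

For a triple $(p,z,\mu)$, put
$$\xi(x)=\prod_i(\mu_i^2-x),\qquad \zeta(y)=\prod_i(p_i+y)(z_i-y).$$
The matrix in (2) equals $PQ-xI$ when $y=0$, and $(P+yI)(Q-yI)$ when $x=y^2$. Thus $B$ realizes the triple exactly when $F_B(x,0)=\xi(x)$ and $F_B(y^2,y)=\zeta(y)$.

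## 3. Realizability in terms of a plane curve

We begin with a lemma on real curves. A divisor is *real* if it is invariant under conjugation. The lemma combines Witt's theorem [10] with the argument of [9, Corollary 4.2], and we include a proof.

**Lemma 3.1.** Let $\Gamma$ be a smooth, projective, absolutely irreducible real curve with a real point, and let $\mathfrak b$ be a real divisor. Let $\sigma=\pm1$ be locally constant outside a finite subset of $\Gamma(\mathbb R)$. Suppose $\sigma$ changes sign exactly at the real points where $\mathfrak b$ has odd multiplicity. Then there are a real rational function $c$ and a real divisor $\mathfrak a$ such that
$$\operatorname{div}c+\mathfrak b=2\mathfrak a$$
and $c$ has sign $\sigma$ at all but finitely many real points.

*Proof.* Removing two conjugate nonreal points leaves an affine curve, so $\Gamma(\mathbb R)$ is a compact smooth curve in a real affine space. Let $Z$ be the set of sign changes, and extend $\sigma$ to the complement of $Z$.

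Choose a polynomial $r$ that has a simple zero along the curve at each point of $Z$, with sign $\sigma$ nearby. Let $w$ be the product of the squared distances to the points of $Z$. For large $\lambda$ there is $\delta>0$ such that $\sigma r+\lambda w^2\ge\delta w$ on $\Gamma(\mathbb R)\setminus Z$. The function $\lambda\sigma w$ is continuous, so some polynomial $\varphi$ satisfies $|\varphi-\lambda\sigma w|<\delta$. Then $c_0=r+w\varphi$ has sign $\sigma$ outside $Z$.

The divisor $\operatorname{div}c_0+\mathfrak b$ is even at every real point, so it equals $\mathfrak e+\bar{\mathfrak e}$ for a complex divisor $\mathfrak e$. Fix a real point $\mathfrak o$. The complex Jacobian is a divisible group, so
$$\mathfrak e-(\deg\mathfrak e)\mathfrak o+\operatorname{div}h=2\mathfrak e'$$
for some complex rational function $h$ and divisor $\mathfrak e'$. Take $c=c_0h\bar h$ and $\mathfrak a=\mathfrak e'+\bar{\mathfrak e}'+(\deg\mathfrak e)\mathfrak o$. ∎

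**Theorem 3.2.** Let $(p,z,\mu)$ be interlaced. A real polynomial $F(x,y)$ equals $F_B$ for an $m$-port realization $B$ of the triple if and only if the following hold.

- **(a)** $F$ has total degree at most $n$, $\deg_yF\le m$, $F(x,0)=\xi(x)$ and $F(y^2,y)=\zeta(y)$.
- **(b)** For all but finitely many real $x$, the polynomial $F(x,\cdot)$ has only real roots.
- **(c)** $(-1)^{i-1}\,\partial_yF(p_i^2,-p_i)>0$ for $i=1,\dots,n$.

*Proof of necessity.* Section 2.2 gives (a). For real $x\notin\{p_i^2\}$, the symmetric pencil in (3) contains a positive definite matrix: $E(x)$ if $x\le0$, and $G(\sqrt x)$ if $x>0$. This gives (b).

At $(p_i^2,-p_i)$, row $i$ of the matrix in (2) vanishes. Differentiating that row and factoring the others gives
$$\partial_yF_B(p_i^2,-p_i)=\prod_{k\ne i}(p_k-p_i)\cdot\det(BB^T+D_i).$$
Here $D_i$ is diagonal, with entry $0$ in position $i$ and $p_k+p_i$ in position $k\ne i$. Since $b_i\ne0$, the matrix $BB^T+D_i$ is positive definite. This gives (c).

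*Proof of sufficiency.* We realize each irreducible factor of $F$ and take the direct sum.

*Step 1: the curve of a factor.* The coefficient of $x^n$ in $F$ is $(-1)^n$. Hence each real irreducible factor $f$, of total degree $k$, can be scaled so that its $x^k$ coefficient is $(-1)^k$. Its degree $d$ in $y$ is positive. Otherwise $\zeta$ would have a nonconstant even factor, which is impossible because no $p_i$ equals any $z_j$.

Let $S=\{i:f(p_i^2,-p_i)=0\}$. By (a) and (c), these sets partition $\{1,\dots,n\}$ as $f$ runs through the factors, counted with multiplicity.

By (b), $f$ has infinitely many real zeros, so it is absolutely irreducible. Let $\Gamma$ be the smooth projective model of $f=0$, and let $g$ be its genus. The functions $x$ and $y$ have degrees $d$ and $k$ on $\Gamma$. For $i\in S$, let $\mathfrak p_i\in\Gamma$ be the smooth point $(p_i^2,-p_i)$.

By (b), all points above $x\in\mathbb R\cup\{\infty\}$ are real and unramified. Indeed, a nonreal or ramified point would give nonreal points above an interval of real values of $x$. Also $|x|=O(1+|y|)$ on the curve, because $f$ has total degree $k$ and contains $x^k$. In particular, every pole of $x$ is a pole of $y$.

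*Step 2: signs.* On $\Gamma(\mathbb R)$ consider
$$\chi=-y-\sqrt{\max(x,0)}.$$
Near a pole of $y$ we have $\chi\sim-y$, and elsewhere $\chi$ is continuous. It cannot vanish where $x\le0$, since $\xi(x)>0$ there. Where $x>0$, a zero of $\chi$ makes $y$ a negative root of $\zeta$. So the zeros of $\chi$ are the points $\mathfrak p_i$. At $\mathfrak p_i$, implicit differentiation gives
$$\frac{d\chi}{dx}=-\frac{\zeta'(-p_i)}{2p_i\,\partial_yF(p_i^2,-p_i)}<0,$$
because $\zeta'(-p_i)$ has sign $(-1)^{i-1}$. Thus $\chi$ has the sign of $p_i^2-x$ near $\mathfrak p_i$.

Let $\mathfrak r$ be the ramification divisor of $x$ and $\mathfrak y$ the polar divisor of $y$. Put
$$\mathfrak b=\mathfrak r-\mathfrak y+\sum_{i\in S}\mathfrak p_i .$$
Then $\chi$ changes sign exactly at the real points where $\mathfrak b$ is odd. Take $c$ and $\mathfrak a$ from Lemma 3.1, with $\sigma=\operatorname{sign}\chi$.

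Let $V$ be the space of real rational functions $u$ with $\operatorname{div}u\ge-\mathfrak a$. Since $\deg\mathfrak r=2g-2+2d$, the Riemann–Roch theorem gives
$$\dim V\ge d+\tfrac12(|S|-k). \tag{4}$$

*Step 3: two bilinear forms.* Let $\operatorname{Tr}$ denote summation over the $d$ points above $x$. For $u,v\in V$, define rational functions of $x$ by
$$\mathcal H(u,v)=\operatorname{Tr}(cuv),\qquad \mathcal E(u,v)=-\operatorname{Tr}(cyuv).$$
We have $\operatorname{div}(cuv)\ge-\mathfrak b$. Hence the poles of both $cuv$ and $cyuv$ are bounded by $\mathfrak r+\sum\mathfrak p_i$. There are three kinds of points to examine.

- A point of ramification index $e$ above $x_0$ contributes $O(|x-x_0|^{-(e-1)/e})$ to the traces. It therefore creates no pole.
- Near $\mathfrak p_i$, the sign of $c$ gives $cuv=\ell_i(u)\ell_i(v)/(p_i^2-x)+O(1)$ for a real linear functional $\ell_i$.
- At each of the $d$ points above $\infty$, $cuv$ vanishes. The value of $-cyuv$ there is a positive semidefinite form in $(u,v)$ of rank at most one, since $-cy>0$ nearby.

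It follows that
$$\mathcal H=\sum_{i\in S}\frac{\ell_i\ell_i^T}{p_i^2-x},\qquad \mathcal E=\mathcal E_\infty+\sum_{i\in S}\frac{p_i\,\ell_i\ell_i^T}{p_i^2-x}, \tag{5}$$
where $\mathcal E_\infty\ge0$ has rank at most $d$.

We claim that $\mathcal E_\infty$ is positive definite. Suppose $\mathcal E_\infty(u,u)=0$. Then $cyu^2$ vanishes at every point above $\infty$, and so does $cxu^2$, since $x/y$ is bounded there. Thus $x\mathcal H(u,u)\to0$ as $x\to\infty$, which forces every $\ell_i(u)=0$. By (5), $\mathcal E(u,u)$ vanishes identically. For $x<0$, however, it is a sum of terms $c\chi u^2\ge0$. Hence $u=0$, which proves the claim.

Therefore $\dim V\le d$, and (4) gives $|S|\le k$. Summed over all factors, both $|S|$ and $k$ add up to $n$. So $|S|=k$ and $\dim V=d$ for every factor.

*Step 4: the realization.* Choose a basis of $V$ in which $\mathcal E_\infty=I$, and let $B_S\in\mathbb R^{k\times d}$ have rows $\ell_i^T$. For generic $x$, let $c_j$, $y_j$ and $\mathbf u_j$ be the values of $c$, $y$ and the basis at the $d$ points above $x$. Then
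$$\mathcal E+Y\mathcal H=\sum_{j=1}^d c_j(Y-y_j)\,\mathbf u_j\mathbf u_j^T,$$
which is singular at each $Y=y_j$.

By (3) and (5), the polynomial (2) formed from $B_S$ and $(p_i)_{i\in S}$ vanishes on $f=0$. It has the same total degree and $x^k$ coefficient as $f$, so it equals $f$. The direct sum of the matrices $B_S$ has $\sum d=\deg_yF\le m$ columns, and its polynomial is $F$. By (a), it realizes the triple. ∎

## 4. Systems with two or three ports

Write $\zeta(y)=\zeta_0(y^2)+y\zeta_1(y^2)$. Condition (1) says that $\xi(0)=\zeta_0(0)$. When it holds,
$$a(x)=\frac{\xi(x)-\zeta_0(x)}{x}$$
is a polynomial of degree at most $n-2$.

Division by $x-y^2$ shows that the polynomials satisfying Theorem 3.2(a) with $m=3$ are exactly
$$F=\xi(x)+\zeta_1(x)\,y-a(x)\,y^2+q(x)\,y(x-y^2),\qquad \deg q\le n-3. \tag{6}$$
For $m=2$ we must have $q=0$.

**Theorem 4.1.** An interlaced triple is realizable with two ports if and only if it satisfies (1) and
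$$\zeta_1(x)^2+4a(x)\xi(x)\ge0\quad\text{for all }x\in\mathbb R,$$
$$(-1)^{i-1}\big(\zeta_1(p_i^2)+2p_i\,a(p_i^2)\big)>0\quad\text{for }i=1,\dots,n.$$
For rational data this can be decided in polynomial time.

*Proof.* These are conditions (b) and (c) of Theorem 3.2 for (6) with $q=0$. Nonnegativity of a univariate rational polynomial can be decided in polynomial time by square-free factorization and Sturm sequences. ∎

With three ports, $q$ is unknown. The next result shows that the admissible $q$ form a convex set. Let $\Omega=\mathbb R\setminus\{0,p_1^2,z_1^2,\dots,p_n^2,z_n^2\}$.

**Theorem 4.2.** Let an interlaced triple satisfy (1). There are intervals $I_x$ for $x\in\Omega$, possibly empty and defined explicitly from the data in the proof, with the following property. The triple is realizable with three ports if and only if some real polynomial $q$ of degree at most $n-3$ satisfies
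$$q(x)\in I_x\quad\text{for all }x\in\Omega,$$
$$(-1)^{i-1}\big(\zeta_1(p_i^2)+2p_i\,a(p_i^2)-2p_i^2\,q(p_i^2)\big)>0\quad\text{for }i=1,\dots,n.$$

*Proof.* The last inequalities are condition (c) for (6). Fix $x\in\Omega$, and let $\phi_t(y)$ be (6) with $q(x)$ replaced by a real number $t$. By Theorem 3.2, it suffices to find an interval $I_x$ with two properties: $\phi_t$ is real-rooted for $t\in I_x$, and every three-port realization has $q(x)\in I_x$.

*Case $x=-\omega^2$, with $\omega>0$.* Write $\zeta(\mathrm i\omega)/\xi(x)=\rho e^{\mathrm i\Theta}$ with $\rho>0$ and $0\le\Theta<2\pi$. Let $\mathcal T$ be the set of $\theta\in(-\pi/2,\pi/2)^3$ such that
$$\sum_k\theta_k=\Theta,\qquad -\sum_k\log\cos\theta_k=\log\rho.$$
This is a level set of a strictly convex function on a bounded convex planar domain, and the function tends to infinity at the boundary. So $\mathcal T$ is empty, a point or a closed curve.

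For $\theta\in\mathcal T$, the polynomial $\xi(x)\prod_k(1+y\tan\theta_k/\omega)$ agrees with $\phi_0$ at $y=0,\pm \mathrm i\omega$. It therefore equals $\phi_t$ for
$$t=-\xi(x)\,\omega^{-3}\prod_k\tan\theta_k.$$
Let $I_x$ be the set of these values $t$. It is an interval because $\mathcal T$ is connected.

In a realization, $E(x)>0$ and $H(x)\ge0$. By (3), $F_B(x,\cdot)$ has the product form above with $\theta_k\in[0,\pi/2)$. Evaluating at $y=\mathrm i\omega$ shows that $\theta\in\mathcal T$.

*Case $x=s^2$, with $s>0$.* Define the monic cubic
$$\Phi_t(\kappa)=\frac{(\kappa-1)^3}{\zeta(-s)}\,\phi_t\Big(-s\frac{\kappa+1}{\kappa-1}\Big)=\Phi_0(\kappa)+\frac{4s^3t}{\zeta(-s)}\,\kappa(1+\kappa).$$
Let $I_x$ be the set of $t$ for which $\Phi_t$ has at least two positive roots, counted with multiplicity. For such $t$, both $\Phi_t$ and $\phi_t$ are real-rooted.

In a realization, (3) shows that $\Phi_{q(x)}$ is the characteristic polynomial of $G(s)^{-1}G(-s)$. Compare the two Schur complements of
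$$\begin{bmatrix}P-sI&B\\B^T&-I\end{bmatrix}.$$
They show that $G(-s)$ is nonsingular with $\#\{p_i<s\}-\#\{z_i<s\}\le1$ negative eigenvalues. Since $G(s)>0$, we get $q(x)\in I_x$.

It remains to show that $I_x$ is an interval. It is a linear image of the set of values taken at least twice on $(0,\infty)$ by
$$\psi(\kappa)=\frac{\Phi_0(\kappa)}{\kappa(1+\kappa)}=\kappa+k_0+\frac{k_1}{\kappa}+\frac{k_2}{1+\kappa},\qquad k_1=-\frac{\zeta(s)}{\zeta(-s)}\ne0.$$
If $k_1>0$, that set is $[\min\psi,\infty)$. If $k_1<0$, then $\psi$ runs from $-\infty$ to $+\infty$, and
$$(1+\kappa)^2\psi'(\kappa)=(1+\kappa)^2-k_1(1+1/\kappa)^2-k_2$$
is strictly convex. Hence $\{\psi'\le0\}$ is an interval, and the required set is its image under $\psi$. ∎

## 5. NP-hardness for four or more ports

We first encode geometric constraints on vectors as an interlaced triple. We then use these constraints to encode PARTITION. In this section, all constants in $O(\cdot)$ are absolute, and in particular independent of $m$ and $n$. For symmetric matrices we write $\langle X,Y\rangle=\operatorname{tr}XY$.

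### 5.1 Encoding constraints on a tree

**Lemma 5.1.** Let $\Lambda$ be diagonal, with $\Lambda_{ii}$ at distance at least $\nu$ from its other diagonal entries. Let $R$ be symmetric with $\|R\|\le\nu/4$. Then the eigenvalue of $\Lambda+R$ near $\Lambda_{ii}$ is
$$\Lambda_{ii}+R_{ii}+\sum_{j\ne i}\frac{R_{ij}^2}{\Lambda_{ii}-\Lambda_{jj}}+O(\|R\|^3/\nu^2).$$

*Proof.* By Weyl's inequality, this eigenvalue $\lambda$ is within $\|R\|$ of $\Lambda_{ii}$. Let primes denote deletion of row and column $i$, and put $r=(R_{ji})_{j\ne i}$. A Schur complement gives
$$\lambda=\Lambda_{ii}+R_{ii}+r^T(\lambda I-\Lambda'-R')^{-1}r.$$
The inverse differs from $(\Lambda_{ii}I-\Lambda')^{-1}$ by at most $4\|R\|/\nu^2$ in norm. ∎

Consider a full binary tree with leaves $1,\dots,n$ from left to right, where $n\ge2$. We identify each node with its set of leaves. For vectors $w_1,\dots,w_n\in\mathbb R^m$, put $X_v=\sum_{i\in v}w_iw_i^T$. Writing $l,r$ for the children of an inner node $v$, define
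$$f_v(w)=\begin{cases}|w_i|^2&\text{if $v$ is the leaf $i$},\\ \|X_l-X_r\|_F^2&\text{if $v$ is the root},\\ \langle X_l,X_r\rangle&\text{otherwise}.\end{cases}$$

**Lemma 5.2.** Suppose we are given the tree, a rational $\eta\in(0,1)$, and rational targets $c_v\ge0$ with $c_i\ge1$ at the leaves. Put $L=1+\sum_vc_v$. One can compute in polynomial time a rational interlaced triple that satisfies (1) and
$$\sum_i(z_i-p_i)<\min_i(p_{i+1}-p_i), \tag{7}$$
and has the following property.

For every $m$, there are continuous functions $\hat f_v$ on the ball $\sum_i|w_i|^2\le L$, with $|\hat f_v-f_v|\le\eta$. The triple is realizable with $m$ ports if and only if the equations $\hat f_v(w)=c_v$ have a common solution in this ball.

*Proof.* For a sufficiently large absolute integer $C_1$, set
$$\tau=\frac{\eta}{C_1n^2L^3},\qquad \nu=\tau^n,\qquad \varepsilon=\tau\nu^2.$$

*The poles.* For each $k<n$, exactly one inner node $v$ has $k$ in its left child and $k+1$ in its right child. Define $p_1=1$ and
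$$p_{k+1}-p_k=g_v:=\tau^{1+\operatorname{depth}(v)}.$$
All gaps are at least $\nu$, and $1\le p_i\le1+n\tau$. For $i\in l$ we have
$$\frac{2g_v}{p_j^2-p_i^2}=\begin{cases}1+O(n\tau)&\text{if }j\in r,\\ O(\tau)&\text{if }j\notin v.\end{cases} \tag{8}$$
In the first case, the other gaps between $i$ and $j$ belong to descendants of $v$. In the second, one of the gaps belongs to a proper ancestor of $v$.

*The functions.* For $w$ in the ball, consider the system with $b_i=\sqrt\varepsilon\,w_i$, and put $W_{ij}=w_i^Tw_j$. Apply Lemma 5.1 to $P+\varepsilon W$ and to $P^2+\varepsilon P^{1/2}WP^{1/2}$. The spectra of this system satisfy
$$z_i=p_i+\varepsilon W_{ii}+\varepsilon^2\sum_{j\ne i}\frac{W_{ij}^2}{p_i-p_j}+O(\varepsilon^2\tau L^3),$$
$$\mu_i^2=p_i^2+\varepsilon p_iW_{ii}+\varepsilon^2\sum_{j\ne i}\frac{p_ip_jW_{ij}^2}{p_i^2-p_j^2}+O(\varepsilon^2\tau L^3).$$
Consequently,
$$\hat f_i:=\frac{2(\mu_i-p_i)}{\varepsilon}=f_i+O(\tau L^2),$$
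$$h_i:=\frac{\mu_i^2-p_iz_i}{\varepsilon^2p_i^2}=\sum_{j\ne i}\frac{W_{ij}^2}{p_j^2-p_i^2}+O(\tau L^3).$$
In $\sum_{i\in l}h_i$, the terms with $j\in l$ cancel. By (8) and $\sum_{i,j} W_{ij}^2\le L^2$, every inner node satisfies
$$\gamma_v:=2g_v\sum_{i\in l}h_i=\langle X_l,X_r\rangle+O(n\tau L^2).$$
Put $\hat f_v=\gamma_v$ at inner nodes other than the root, and
$$\hat f_{\rm root}=\sum_i\hat f_i^{\,2}+2\sum_{v\ne{\rm root}}\gamma_v-2\gamma_{\rm root}.$$
The same expression in the quantities $f_i$ and $\langle X_l,X_r\rangle$ equals $f_{\rm root}$. So all errors are $O(n^2\tau L^3)$, which is at most $\eta$ for large $C_1$.

*The data.* Now regard $\hat f_v=c_v$ and (1) as equations for $z$ and $\mu$. The leaf equations give $\mu_i=p_i+\varepsilon c_i/2$. The other node equations determine all the $\gamma_v$, and these are $O(L^2)$.

The left child associated with gap $k$ is an interval of leaves ending at $k$. So the $\gamma_v$ determine $h_1,\dots,h_{n-1}$ through a nonsingular triangular system. Each set $\{1,\dots,k\}$ with $k<n$ is a disjoint union of left children, whence $h_k=O(nL^2/\nu)$.

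These numbers determine $z_1,\dots,z_{n-1}$, and (1) determines $z_n$. The solution is unique, rational and computable in polynomial time. For every $i$, including $i=n$, it satisfies
$$\frac{z_i-p_i}{\varepsilon}=c_i+O(n^2\varepsilon L^2/\nu).$$
The error is at most $1/(4n)$ for large $C_1$. Hence $p_i<\mu_i<z_i$ and $\sum(z_i-p_i)\le\varepsilon L<\nu$. This proves interlacing and (7).

Any realization of this triple has $\operatorname{tr}BB^T=\sum(z_i-p_i)\le\varepsilon L$. It therefore comes from a point $w$ of the ball, and $\hat f_v(w)=c_v$ for all $v$. Conversely, every system satisfies (1). By uniqueness, any solution $w$ of the equations realizes the triple. ∎

### 5.2 A two-valued constraint in dimension four

Put
$$\alpha=(10,7,6,1),\qquad \beta=(11,6,5,2),\qquad \Delta=\operatorname{diag}(4,3,2,1,0,\dots,0).$$
The vectors $\alpha$ and $\beta$ have the same sum and the same sum of squares. Both contain the entry $6$, and both have inner product $74$ with $(4,3,2,1)$. The next lemma shows that these properties force a choice between two values, even when they hold only approximately.

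**Lemma 5.3.** Let $m\ge4$ and let $\delta>0$ be small. Let $X\ge0$ be an $m\times m$ matrix. Suppose its four largest eigenvalues are $6,\,6+u_1,\,6+u_2,\,6+u_3$, up to order and errors $O(\delta)$, where
$$\sum_k u_k=O(\delta),\qquad \sum_k u_k^2=42+O(\delta).$$
If $\langle\Delta,X\rangle\ge74-O(\delta)$, then $X_{11}$ is within $O(\sqrt\delta)$ of $10$ or of $11$.

*Proof.* Order $u_1\ge u_2\ge u_3$, so that $u_1>0>u_3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X$. Put $u^*=(4,1,-5)$ if $u_2\ge0$, and $u^*=(5,-1,-4)$ otherwise. Up to errors $O(\delta)$,
$$\begin{aligned}4\lambda_1+3\lambda_2+2\lambda_3+\lambda_4&=60+4u_1+\max(3u_2,2u_2)+u_3\\&=60+\tfrac13u^Tu^*=74-\tfrac16|u-u^*|^2.\end{aligned}$$
Now $\langle\Delta,X\rangle=\sum_{k=1}^4(X_{11}+\dots+X_{kk})$. Ky Fan's inequality for $k=2,3,4$ gives
$$\langle\Delta,X\rangle\le74-\tfrac16|u-u^*|^2-(\lambda_1-X_{11})+O(\delta).$$
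Both subtracted terms are nonnegative, so both are $O(\delta)$. Hence $X_{11}=6+u_1^*+O(\sqrt\delta)$. ∎

### 5.3 The reduction

PARTITION asks whether positive integers $t_1,\dots,t_N$, with sum $T$, admit an index set $J$ such that $\sum_{j\in J}t_j=T/2$. It is NP-complete [14].

**Theorem 5.4.** From an instance of PARTITION, one can compute in polynomial time a rational interlaced triple of order $n=4N+8$ that satisfies (1) and (7), such that:

1. if the instance is solvable, the triple is realizable with four ports;
2. otherwise, the triple is not realizable with any number of ports.

Hence realizability is NP-hard for every fixed $m\ge4$, and also when $m$ is unrestricted.

Since $\lambda_{\max}(BB^T)\le\sum(z_i-p_i)$, condition (7) implies the pole-separation hypothesis of [1] for every symmetric system with these poles and zeros.

*Proof.* Put $K=C_2T^3$ and $\eta=K^{-6}$, where $C_2$ is a sufficiently large absolute integer.

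*The tree.* Take blocks $0,1,\dots,N+1$, each a tree with four leaves and shape $(((1,2),3),4)$. Their targets are as follows.

| Block | Leaves | Inner nodes, from the bottom |
|---|---|---|
| $0$ | $K(4,3,2,1)$ | $\eta,\ \eta,\ \eta$ |
| $1\le j\le N$ | $t_j(9,3,6,6)$ | $\eta,\ 12t_j^2,\ \eta$ |
| $N+1$ | $K(4,3,2,1)+\frac T2(\alpha+\beta)$ | $\eta,\ \eta,\ \eta$ |

For $j=1,\dots,N$, a *joining node* with target $74Kt_j-1$ attaches block $j$ to the tree formed by blocks $0,\dots,j-1$. The root attaches block $N+1$ and has target $1/100$.

We take the triple given by Lemma 5.2. Below, $Y_j$ denotes the sum of $w_iw_i^T$ over block $j$.

*A realization gives a partition.* Suppose the triple is realizable with $m$ ports. Then some $w$ satisfies $|f_v(w)-c_v|\le\eta$ at every node.

In blocks $0$ and $N+1$, the Gram matrix of the four vectors is within $O(\sqrt\eta)$ of the diagonal matrix of leaf targets. Hence $m\ge4$ and, in a suitable orthonormal basis,
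$$Y_0=K\Delta+O(\sqrt\eta),\qquad \lambda_{\max}(Y_{N+1})=4K+\tfrac{21}2T+O(\sqrt\eta).$$

For $1\le j\le N$, the Gram matrix of block $j$, divided by $t_j$, is within $O(\sqrt\eta)$ of $U\oplus[6]$. Here $U$ is a $3\times3$ matrix with
$$\operatorname{tr}U=18+O(\eta),\qquad \operatorname{tr}U^2=81+9+36+2\cdot12+O(\eta)=150+O(\eta).$$
So $Y_j/t_j$ satisfies the spectral hypothesis of Lemma 5.3 with $\delta=T/K$. Since $\langle Y_1+\dots+Y_{j-1},Y_j\rangle=O(Tt_j)$, the joining node gives
$$\langle\Delta,Y_j/t_j\rangle\ge74-O(T/K).$$
By Lemma 5.3, $(Y_j)_{11}/t_j$ is within $O(\sqrt{T/K})$ of $10$ or $11$. Let $J$ be the set of indices for which it is near $11$. Lemma 5.1, with $\Lambda=K\Delta$, now gives
$$\lambda_{\max}(Y_0+\dots+Y_N)=4K+10T+\sum_{j\in J}t_j+O(C_2^{-1/2}).$$
By the root constraint and Weyl's inequality, this differs from $\lambda_{\max}(Y_{N+1})$ by at most $\sqrt{1/100+\eta}$. Thus
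$$\Big|\sum_{j\in J}t_j-\frac T2\Big|<\frac12.$$
The left side is a multiple of $1/2$, so it is zero.

*A partition gives a realization.* Let $J$ solve the instance, and work in $\mathbb R^4$. We must solve $\hat f_v=c_v$ exactly. We use the Poincaré–Miranda theorem [15]: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each component is nonpositive on the lower face of its coordinate and nonnegative on the upper face.

It therefore suffices to give each node $v$ one parameter with the following property. Whatever the other parameters are, $f_v\le c_v-\eta$ at its lower endpoint and $f_v\ge c_v+\eta$ at its upper endpoint.

Start by placing leaf $k$ of each block along $e_k$, with squared length equal to its target. The one exception is leaf $3$ of each block $j\in\{1,\dots,N\}$, which is $\sqrt{t_j}\,(a_1,a_2,a_3,0)^T$ with $a_k>0$ and
$$(a_1^2,a_2^2,a_3^2)=\begin{cases}(8,84,70)/27&\text{if }j\notin J,\\(28,24,110)/27&\text{if }j\in J.\end{cases}$$
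In both cases $|a|^2=6$ and $9a_1^2+3a_2^2=12$. The matrix $\operatorname{diag}(9,3,0)+aa^T$ has trace $18$, squared Frobenius norm $150$, and determinant $70$ or $110$. Its eigenvalues are therefore $(10,7,1)$ or $(11,5,2)$. Fix an orthogonal matrix $O_j$ that conjugates this initial $Y_j$ to $t_j\operatorname{diag}\alpha$ or $t_j\operatorname{diag}\beta$, respectively.

Now introduce the parameters in the following order.

**(i) Leaves.** Let the squared length of leaf $i$ range over $[c_i-\eta,c_i+\eta]$. Since $n\eta\le1$, we stay in the ball of Lemma 5.2.

**(ii) Nodes with target $\eta$.** The right child of such a node is leaf $k\ge2$ of a block. Replace its direction by $e_k\cos\theta+e_1\sin\theta$, where $0\le\theta\le\arcsin(2\sqrt\eta)$. The earlier leaves of the block have zero $k$th coordinate, so $f_v=0$ at the lower endpoint. At the upper endpoint, leaf $1$ alone gives $f_v\ge4\eta(1-\eta)^2\ge2\eta$.

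**(iii) Nodes with target $12t_j^2$.** Rotate leaf $3$ in the $(e_2,e_3)$-plane, towards $e_2$, by an angle $\theta\in[-K^{-2},K^{-2}]$. Then
$$f_v=t_j^2\big(12+6a_2a_3\theta+O(K^{-3})\big),$$
which gives both endpoint inequalities.

Next apply $O_j$ to all of block $j$. At this stage $Y_j/t_j$ is within $O(K^{-2})$ of $\operatorname{diag}\alpha$ or $\operatorname{diag}\beta$. Also, $Y_0$ and $Y_{N+1}$ are within $O(K^{-2})$ of their initial diagonal values. Orthogonal maps applied to whole blocks do not affect the inequalities in (i)–(iii).

**(iv) Joining nodes.** Rotate block $j$ in the $(e_1,e_4)$-plane by an angle $\theta\in[0,\arcsin\sqrt{22T/K}]$. Since $\alpha_1-\alpha_4=\beta_1-\beta_4=9$,
$$f_v=Kt_j(74-27\sin^2\theta)+\langle Y_1+\dots+Y_{j-1},Y_j\rangle+O(t_j/K).$$
The middle term lies in $[0,577\,Tt_j]$, because $\operatorname{tr}Y_i\le24t_i+4\eta$ for $1\le i\le N$. At the lower endpoint, $f_v\ge74Kt_j-\tfrac12$. At the upper endpoint, the rotation subtracts $594\,Tt_j$, so $f_v\le74Kt_j-16$. Thus $-\theta$ is a parameter with the required property.

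**(v) The root.** Rotate block $N+1$ in the $(e_1,e_4)$-plane by an angle $\theta\in[0,\pi/2]$. Since $\sum_{j\in J}t_j=T/2$, all parameter values give
$$Y_0+\dots+Y_N=K\Delta+\tfrac T2\operatorname{diag}(\alpha+\beta)+O\big(T\sqrt{T/K}\big).$$
Hence $f_{\rm root}=O(1/C_2)$ at $\theta=0$, while $f_{\rm root}\ge K^2$ at $\theta=\pi/2$.

The Poincaré–Miranda theorem, applied to $(\hat f_v-c_v)_v$, gives an exact solution. By Lemma 5.2, the triple is realizable with four ports. ∎

**Corollary 5.5.** Fix $m\ge4$, or leave $m$ unrestricted. Consider a family of necessary conditions for realizability, indexed by strings of length polynomial in the input size. Suppose one polynomial-time algorithm checks any condition, given its index and the rational triple. Unless NP = coNP, some rational interlaced triple satisfies (1), (7) and every condition in the family, but is not realizable.

*Proof.* Otherwise the index of a violated condition would certify each no-instance of PARTITION, by Theorem 5.4. This would put an NP-complete problem in coNP. ∎

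## 6. Example

Take $p=(1,3)$ and $z=(2,4)$. Then $\zeta_0=x^2-13x+24$ and $\zeta_1=14-2x$. Condition (1) reads $\mu_1\mu_2=\sqrt{24}$, and $a$ is the constant $13-\mu_1^2-\mu_2^2$. The discriminant in Theorem 4.1 is
$$4\big[(1+a)x^2-(1+a)(14-a)x+49+24a\big].$$
It is nonnegative on $\mathbb R$ exactly when $a\in[-1,0]\cup[3,24]$. The sign conditions give $-6<a<2/3$. So an interlaced triple satisfying (1) is realizable exactly when
$$13\le\mu_1^2+\mu_2^2\le14.$$
The lower endpoint is the SISO system. The upper endpoint is a pair of decoupled first-order systems.

Interlacing and (1) allow $\mu_1$ to range from about $1.225$ to $1.633$. The realizable values range only from about $1.414$ to $1.493$.

## 7. Concluding remarks

For strictly interlaced data, the theorem of Kumar and Belur can be completed to an explicit characterization for two ports and to a convex feasibility test for three. From four ports on, any exact characterization is NP-hard to evaluate.

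Two questions remain open. First, Theorem 4.2 has infinitely many constraints, and we have not shown that the exact three-port problem is solvable in polynomial time. Second, the reduction uses exponentially close poles and data with polynomially many bits. It proves NP-hardness in the ordinary sense, and it does not settle strong NP-hardness or the complexity of approximate assignment at low precision.
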